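# When Do Records with Missing Treatment Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies are often evaluated on records in which treatment is sometimes missing. When missingness depends only on covariates, Sundberg, Ghani, Ben-Michael and Kennedy (2026) showed that a missing-at-random (MAR) estimator has smaller asymptotic variance than the complete-case estimator, provided additional nuisance rate conditions hold. We determine when this gain is available to any estimator. Over Hölder classes the threshold is $s_1+s_2=p/2$, where $s_1$ and $s_2$ are the smoothness of the missingness and outcome models and $p$ is the dimension. Above the threshold a new estimator attains the full gain. Below it, complete-case estimation can be locally minimax. For black-box nuisance estimates we find the exact local minimax width of equal-tailed confidence intervals, including the constant. The earlier efficiency formula is one endpoint of this result. Past an explicit error level the gain is zero, and in between a clipped estimator is minimax and strictly improves on both existing estimators.

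## 1 Introduction

A rule for allocating treatment is usually evaluated on historical records before it is deployed. In health and administrative data, many records contain covariates and an outcome but no treatment. The analyst must decide whether those outcomes are worth using.

Doubly robust and efficient estimators under MAR treatment were developed by Williamson et al. (2012) and Kennedy (2020); Wang et al. (2026) give a recent review. Sundberg et al. (2026) studied policy values when treatment is *missing completely conditionally at random* (MCCAR), meaning that missingness depends only on covariates. Their main result, Theorem 3.4, computes the variance saved by the MAR estimator relative to the complete-case estimator. By the theory of Robins et al. (1994), the smaller variance is the semiparametric efficiency bound. However, the comparison assumes that the remainder terms of both estimators are negligible. It does not say whether the extra conditions are needed, or what to do when they fail.

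Efficiency bounds are known to be unattainable in some problems with complex nuisance functions (Robins and Ritov, 1997). Closest to us in spirit, Young and Shah (2024) show that the nuisances in efficient influence functions for semiparametric regression can be impossible to learn quickly, and they minimize variance over a robust class of influence functions. Our lower bounds concern the target itself and cover all estimators. The threshold $p/2$ governs whether a conditional covariance can be estimated at the $\sqrt n$ rate (Robins et al., 2009; McClean et al., 2024). Here that rate is available on both sides of the threshold, and the optimal constant jumps.

For black-box nuisances we use the structure-agnostic framework of Balakrishnan et al. (2023). The minimax results we know in that framework and its refinements determine rates up to constants (Jin and Syrgkanis, 2025; Gu et al., 2026; Hu and Simchi-Levi, 2026). Liu et al. (2026) study inadmissibility in it. Our interval criterion and the idea of clipping come from Huber (1968). Trading worst-case bias against variance by convex duality follows Donoho (1994) and Armstrong and Kolesár (2018, 2021). In our problem the bias is a product of nuisance errors in a correctly specified model, and the main work is to realize the dual solution by distributions in that model.

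Our contributions are:

1. We obtain the full gain whenever $s_1+s_2>p/2$, with no rate condition on the imputation model, and prove that this threshold is sharp. With equal smoothness, it halves the requirement implied by the earlier rate conditions.
2. We find the exact local minimax interval width for black-box nuisances, and an estimator that attains it.
3. We deduce necessary and sufficient conditions on the nuisance errors for the efficiency gain, and identify a regime in which neither existing estimator is minimax.

## 2 Problem Formulation

We observe $n$ iid copies of $(X,R,RA,Y)$. Here $X\in\mathbb R^p$ holds the covariates, $A$ is a binary treatment, $Y$ is a bounded outcome, and $R$ indicates that $A$ is recorded. Fix a policy $d$ and let $D=1\{A=d(X)\}$. We write $\mathbb P_n$ for sample averages, $\|\cdot\|$ for the $L_2$ norm, $C^s$ for Hölder spaces and $\Phi$ for the standard normal distribution function. Nuisance estimates come from an independent sample, on which we condition.

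### 2.1 Missing Treatments

**Assumption 2.1 (MCCAR).** $R\perp(A,Y)\mid X$, and $P(RD=1\mid X)$ is bounded away from zero.

All laws below are laws of $(X,R,D,Y)$ satisfying this assumption. Let $F$ be the conditional law of $Y$ given $X$, and set

$$\pi=P(R=1\mid X),\quad \gamma=P(D=1\mid X),\quad \lambda=P(D=1\mid X,Y),\quad \nu=E[Y\mid X,D=1].$$

Under consistency and ignorability of treatment, the policy value is $\psi(P)=E[\nu(X)]$. Put $\eta=\pi\gamma$ and $k=\lambda(Y-\nu)/\eta$, so that $E[k\mid X]=0$. The two uncentered influence functions are

$$\varphi_{\rm CC}=\nu+\frac{RD(Y-\nu)}{\eta},\qquad \varphi_{\rm MAR}=\varphi_{\rm CC}-(R-\pi)k=\nu+\frac{\lambda(Y-\nu)}{\gamma}+\frac{R(D-\lambda)(Y-\nu)}{\eta}.$$

Call their variances $\sigma^2_{\rm CC}$ and $\sigma^2_{\rm MAR}$. Since $E[\varphi_{\rm MAR}\mid X,Y,R]$ does not involve $R$, every square-integrable $f(X,Y)$ satisfies

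$$\operatorname{Var}\{\varphi_{\rm CC}-(R-\pi)f\}=\sigma^2_{\rm MAR}+E[\pi(1-\pi)(k-f)^2].\tag{1}$$

Taking $f=0$ gives the variance gap of Sundberg et al. Their complete-case estimator needs $\|\hat\eta-\eta\|\|\hat\nu-\nu\|=o_P(n^{-1/2})$. Their comparison also needs, among other conditions,

$$\|\hat\pi-\pi\|\,\|\hat\lambda-\lambda\|=o_P(n^{-1/2}).\tag{2}$$

### 2.2 Objective

We need a measure of precision that also applies to biased estimators. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$.

**Definition 2.2.** A number $\ell$ is a *valid radius* for estimators $T_n$ over classes $\mathcal P_n$ if, for each sign,

$$\limsup_n\sup_{P\in\mathcal P_n}P^n\{\pm\sqrt n\,(T_n-\psi(P))>\ell\}\le\alpha.$$

The *minimax radius* is the infimum of valid radii over all estimators.

Thus $T_n\pm\ell/\sqrt n$ is a uniformly valid equal-tailed interval. An estimator that is uniformly asymptotically $N(0,\sigma^2)$ has smallest valid radius $z\sigma$. Squared ratios of radii therefore extend asymptotic relative efficiency.

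## 3 Attainable Efficiency with Missing Treatments

The MAR correction $(R-\pi)k$ is a conditional covariance statistic, as in Shah and Peters (2020), whose mean is zero under MCCAR. Its usefulness depends on how well it can be centered. Proofs are in Appendix A.

### 3.1 Smooth Nuisance Functions

Let $X\in[0,1]^p$, and divide the cube into $K$ congruent dyadic cubes. Consider the piecewise polynomials of degree at most $\lceil\max(s_1,s_2)\rceil$ on this grid. Let $H$ be the $n\times n$ orthogonal projection onto their values at $X_1,\dots,X_n$. Let $\hat k(x,y)$ be an estimate of $k$ that is bounded by a constant and is constant in $x$ on each cube. With $\mathbf R=(R_i)$ and $\mathbf W=(\hat k(X_i,Y_i))$, define

$$U_n=n^{-1}\mathbf R^\top(I-H)\mathbf W.$$

This is series partialling-out, as in Donald and Newey (1994).

**Theorem 3.1.** *Suppose $\pi\in C^{s_1}$, and the functions $x\mapsto\int f(y)\,dF(y\mid x)$ with $|f|\le1$ are bounded in $C^{s_2}$. Then*

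$$nE\big[(U_n-\mathbb P_n\{(R-\pi)k\})^2\big]\lesssim\|\hat k-k\|^2+\frac Kn+K^{-2\min(s_1,s_2)/p}+nK^{-2(s_1+s_2)/p}.$$

*Suppose also that $s_1+s_2>p/2$, $K\asymp n/\log n$ and $\|\hat k-k\|=o_P(1)$. For any estimator $\hat\psi_{\rm CC}=\mathbb P_n\varphi_{\rm CC}+o_P(n^{-1/2})$,*

$$\sqrt n\,(\hat\psi_{\rm CC}-U_n-\psi)\rightsquigarrow N(0,\sigma^2_{\rm MAR}).$$

The theorem needs no covariate density and no smoothness in $y$. A suitable $\hat k$ always exists: plug in clipped histogram estimates of $\lambda,\nu,\eta$ on a coarser dyadic grid. These are universally $L_2$-consistent when the grid is refined slowly enough (Györfi et al., 2002, Theorem 4.2).

For binary $Y$, the condition on $F$ says that $\mu=E[Y\mid X]$ lies in $C^{s_2}$. If $\gamma$ and $\nu$ are smooth, then $\lambda(x,1)=\gamma\nu/\mu$ also has smoothness $s_2$. At the optimal regression rates $n^{-s/(2s+p)}$ of Stone (1982), condition (2) reads $s_1s_2>p^2/4$. When $s_1=s_2=s$, Theorem 3.1 therefore lowers the requirement from $s>p/2$ to $s>p/4$.

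To show sharpness, let $Y$ be binary. Let $P_0$ have uniform covariates, with $\pi,\mu,\lambda(\cdot,0),\lambda(\cdot,1)$ infinitely differentiable on $[0,1]^p$ and valued in $(0,1)$. Let $\mathcal S_\epsilon$ consist of the laws for which, relative to $P_0$:

- $\pi$ is within $\epsilon$ in $C^{s_1}$, and $\mu$ is within $\epsilon$ in $C^{s_2}$;
- $\gamma$, $\nu$ and the covariate density are within $\epsilon$ in $C^{s_0}$.

**Theorem 3.2.** *If $s_1+s_2<p/2$, then for every $s_0$ and every $\epsilon>0$ the minimax radius over $\mathcal S_\epsilon$ is at least $z\sigma_{\rm CC}(P_0)$.*

When $s_0s_1>p^2/4$, Stone's rates and cross-fitting make the complete-case estimator uniformly asymptotically normal on $\mathcal S_\epsilon$ for small $\epsilon$. Its radius tends to $z\sigma_{\rm CC}(P_0)$ as $\epsilon\downarrow0$. It is then locally minimax, although its variance exceeds the semiparametric bound.

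### 3.2 Black-Box Nuisance Functions

We now replace smoothness by bounds on nuisance error. A *weight* is a triple $\theta=(w,a,q)$ of bounded functions $w(x)$, $a(x)$, $q(x,y)$ with $E[q\mid X]=0$. Define

$$k_\theta=wk+a(\lambda-\gamma)+q,\qquad\varphi_\theta=\varphi_{\rm CC}-(R-\pi)k_\theta,\qquad\sigma^2(\theta)=\operatorname{Var}\varphi_\theta.$$

The weights $(0,0,0)$ and $(1,0,0)$ give $\varphi_{\rm CC}$ and $\varphi_{\rm MAR}$. For $j\in\mathcal J=\{\nu,\gamma,\lambda,F\}$, define the sensitivities $f_j=f_j(\theta)$ by

$$f_\nu=\frac{1-w}{\pi},\qquad f_\gamma=-a,\qquad f_\lambda=a+\frac{w(Y-\nu)}{\eta},\qquad f_F=-q.$$

Hats denote plug-in versions, with $\hat\eta=\hat\pi\hat\gamma$ and $\int q\,d\hat F=0$. Write $\delta_\pi=\pi-\hat\pi$, and likewise $\delta_\nu,\delta_\gamma,\delta_\lambda$. For $\hat F\ll F$, put $\delta_F=1-d\hat F/dF$.

**Proposition 3.3.** *For bounded nuisance estimates with $\hat\pi,\hat\gamma$ bounded away from zero,*

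$$E\hat\varphi_\theta-\psi=E\Big[\frac{\delta_\nu\delta_\gamma}{\hat\gamma}\Big]+E\Big[\delta_\pi\Big\{\frac\gamma{\hat\gamma}\hat f_\nu\delta_\nu+\hat f_\gamma\delta_\gamma+\hat f_\lambda\delta_\lambda+\hat f_F\delta_F\Big\}\Big].$$

The first term is present even with complete data, and we assume it is negligible. The weight controls the other four products, which may be of any order relative to $n^{-1/2}$.

**Assumption 3.4.**

1. Under a fixed law $P_0$, $X$ has no atoms, $\pi$ and $\lambda$ are bounded away from 0 and 1, and $\operatorname{Var}(Y\mid X)$ is bounded away from 0.
2. The nuisance estimates are those of a pilot law $\hat P_n$, with $\|d\hat P_n/dP_0-1\|_\infty\to0$.
3. The five error bounds $\varepsilon_j=\varepsilon_{j,n}$, $j\in\mathcal J\cup\{\pi\}$, satisfy $\sqrt n\,\varepsilon_j\to\infty$, $\varepsilon_\pi\to0$, $\sqrt n\,\varepsilon_\nu\varepsilon_\gamma\to0$, and
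$$B_{j,n}:=\sqrt n\,\varepsilon_\pi\varepsilon_j\to B_j\in[0,\infty],\qquad j\in\mathcal J.$$

Take any $r_n\to0$ with $\varepsilon_\pi+(\sqrt n\,\varepsilon_\pi)^{-1}=o(r_n)$, and define the local model

$$\mathcal N_n=\big\{P:\ \|dP/d\hat P_n-1\|_\infty\le r_n,\ \ \|\delta_j\|_{L_2(P)}\le\varepsilon_j\ \text{ for all five } j\big\}.$$

Setting $\varepsilon_j=1$ imposes no further guarantee on nuisance $j$ and gives $B_j=\infty$. The conditions of Sundberg et al. correspond to $B_\nu=B_\lambda=0$, with no guarantee on $F$.

With all quantities evaluated at $P_0$, and $0\cdot\infty=0$, define

$$b(\theta)=\sup_{\|u(X)\|\le1}\ \sum_{j\in\mathcal J}B_j\|uf_j(\theta)\|,\qquad L=\inf_\theta\{z\sigma(\theta)+b(\theta)\}.\tag{3}$$

Let $J_n(\theta)=z\hat\sigma(\theta)+\hat b(\theta)$ be the same objective computed from $\hat P_n$ and $B_{j,n}$. Let $\hat\theta$ minimize $J_n$ to within $1/n$ among weights bounded by $\log n$.

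**Theorem 3.5.** *Under Assumption 3.4, the minimax radius over $\mathcal N_n$ equals $L$. More precisely:*

*(a) If $L<\infty$, then $L$ is a valid radius for $\mathbb P_n\hat\varphi_{\hat\theta}$.*

*(b) No $\ell<L$ is a valid radius for any estimator.*

*(c) Let $l_n$ be any lower confidence bound with $\limsup_n\sup_{\mathcal N_n}P^n\{l_n>\psi(P)\}\le\alpha$. For every $\ell<L$,*
$$\limsup_n\hat P_n^{\,n}\{l_n\ge\psi(\hat P_n)-\ell/\sqrt n\}<1/2.$$

Part (c) shows that a data-dependent margin cannot improve on $L$ in median, even when the pilot happens to be exactly right. The proof of (a) shows that the computable number $J_n(\hat\theta)$ can be used as the radius. From (3), $L$ is finite exactly when $\min(B_\nu,B_\lambda)<\infty$.

When $B_\lambda=0$ we get $L=z\sigma_{\rm MAR}$, and $(z\sigma_{\rm CC}/L)^2$ is the relative efficiency of Sundberg et al.

### 3.3 Comparing the Estimators

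Call $T_n$ *uniformly normal with variance $V$* if $\sqrt n(T_n-\psi(P_n))\rightsquigarrow N(0,V)$ along every sequence $P_n\in\mathcal N_n$. For such estimators the gain is either complete or absent.

**Corollary 3.6.** *Under Assumption 3.4, the smallest variance of a uniformly normal estimator is as follows.*

| Nuisance errors | Smallest variance | Attained by |
|---|---|---|
| $B_\lambda=0$, or $B_\nu=B_F=0$ | $\sigma^2_{\rm MAR}$ | $\mathbb P_n\hat\varphi_{\rm MAR}$ |
| $B_\nu=0$, $B_\lambda>0$, $B_F>0$ | $\sigma^2_{\rm CC}$ | $\mathbb P_n\hat\varphi_{\rm CC}$ |
| $B_\nu>0$, $B_\lambda>0$ | no such estimator exists | |

So, without a guarantee on $F$, the condition $B_\lambda=0$ that corresponds to (2) is necessary for any reduction in variance. Intervals that allow for bias can keep part of the gain.

**Corollary 3.7.** *Under Assumption 3.4, let $B_\nu=0$ and $B_F=\infty$. The MAR estimator is minimax if and only if $B_\lambda=0$. There is a $B^*\in(0,\infty)$ such that the complete-case estimator is minimax if and only if $B_\lambda\ge B^*$.*

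*Suppose also that $B_\gamma=\infty$, or that $\lambda=\gamma$ under $P_0$. Put $G=\pi(1-\pi)E[k^2\mid X]$ and $\rho=E[(Y-\nu)^2\mid X]^{1/2}/\eta$. Then*

$$L=\min_{c\ge0}\Big\{z\sqrt{\sigma^2_{\rm MAR}+E[G(1-c/\rho)_+^2]}+B_\lambda c\Big\},\qquad B^*=\frac{z\,E[G/\rho]}{\sigma_{\rm CC}},$$

*and the infimum in (3) is attained at $\theta=(\min(1,c/\rho),0,0)$ for a minimizing $c$.*

The optimal weight clips the MAR correction where complete cases are rare or residuals are large. For $0<B_\lambda<B^*$, the estimator of Theorem 3.5 has a strictly smaller radius than both existing estimators.

**Example 3.8.** In the setting of Corollary 3.7, let $\pi=\gamma=1/2$, and let $Y$ have variance one and be independent of $(X,A)$. Then $\sigma^2_{\rm CC}=4$, $\sigma^2_{\rm MAR}=3$, $G=1$ and $\rho=4$. Hence $B^*=z/8$, and

$$L=4B_\lambda+\sqrt{3(z^2-16B_\lambda^2)}\qquad\text{for }B_\lambda\le z/8.$$

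For 95% intervals, $B^*\approx0.245$. For scale, $n=10{,}000$ and $\varepsilon_\pi=\varepsilon_\lambda=0.05$ give $B_{\lambda,n}=0.25$.

## 4 Discussion

The outcomes of records with missing treatment improve precision when the MAR correction can be centered accurately. Smoothness permits this well beyond the usual product-rate condition. With black-box guarantees alone, (3) gives exactly how much of the gain remains.

The results have several limits. First, like the comparison they extend, they assume MCCAR. Our estimators need not be consistent when missingness depends on the outcome, so the identification argument for the MAR estimator is unaffected. Second, the analyst must supply the error bounds. Third, Theorem 3.5(a) is local and requires a pilot whose density ratio to the truth tends to one uniformly, though arbitrarily slowly. This restriction only strengthens the lower bounds. Finally, we treat a fixed policy, and we leave the boundary case $s_1+s_2=p/2$ open.

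## A Proofs of Main Results

### A.1 Upper Bounds

#### Proof of Theorem 3.1

Let $m(x)=E[\hat k(X,Y)\mid X=x]$. On each cube $\hat k$ is a bounded function of $y$ alone, so $m$ has bounded $C^{s_2}$ norm there. Let $\boldsymbol\pi$ and $\mathbf m$ be the vectors of values of $\pi$ and $m$ at the $X_i$. Taylor approximation on each cube gives

$$|(I-H)\boldsymbol\pi|^2\lesssim nK^{-2s_1/p},\qquad|(I-H)\mathbf m|^2\lesssim nK^{-2s_2/p}.$$

Write $\mathbf R=\boldsymbol\pi+e$ and $\mathbf W=\mathbf m+e'$. Given the covariates, the $2n$ entries of $e$ and $e'$ are bounded, centered and, by MCCAR, independent. We have

$$nU_n-e^\top e'=\boldsymbol\pi^\top(I-H)\mathbf m+e^\top(I-H)\mathbf m+\boldsymbol\pi^\top(I-H)e'-e^\top He'.$$

The first term is $O(nK^{-(s_1+s_2)/p})$ by Cauchy–Schwarz. The next two have second moments $O(nK^{-2s_2/p})$ and $O(nK^{-2s_1/p})$. The last has conditional second moment $\lesssim\sum_{ij}H_{ij}^2=\operatorname{rank}H\lesssim K$.

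Finally, $e^\top e'-n\mathbb P_n\{(R-\pi)k\}$ is a sum of iid centered terms $(R-\pi)(\hat k-m-k)$. Its second moment is at most $n\|\hat k-k\|^2$, because $m=E[\hat k-k\mid X]$. This proves the bound.

Under the further conditions the bound is $o_P(1)$. Hence $\hat\psi_{\rm CC}-U_n=\mathbb P_n\varphi_{\rm MAR}+o_P(n^{-1/2})$, and the central limit theorem applies. ∎

#### Proof of Proposition 3.3

By MCCAR,

$$E[\hat\varphi_\theta\mid X]-\nu=(\eta/\hat\eta-1)\delta_\nu-\delta_\pi E[\hat k_\theta\mid X].$$

Substitute the four identities

$$\eta/\hat\eta-1=\delta_\gamma/\hat\gamma+\gamma\delta_\pi/\hat\eta,\qquad E[\hat\lambda(Y-\hat\nu)\mid X]=\gamma\delta_\nu-E[\delta_\lambda(Y-\hat\nu)\mid X],$$

$$E[\hat\lambda-\hat\gamma\mid X]=\delta_\gamma-E[\delta_\lambda\mid X],\qquad E[q\mid X]=E[q\delta_F\mid X],$$

and take expectations. ∎

#### Proof of Theorem 3.5(a)

**The plug-in objective.** Fix a weight $\theta$ at $P_0$ with $b(\theta)<\infty$, and recenter $q$ under $\hat F$. The pilot nuisances converge uniformly, so $\hat f_j\to f_j$ uniformly and $\hat\sigma(\theta)\to\sigma(\theta)$.

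If $B_j=\infty$ then $f_j=0$. For $j=\nu,\gamma,\lambda,F$, this means respectively $w=1$, $a=0$, $w=a=0$ and $q=0$. In each case $\hat f_j=0$ too. Hence $J_n(\theta)\to z\sigma(\theta)+b(\theta)$, and so $\limsup J_n(\hat\theta)\le L$.

**Bias and variance.** For $P\in\mathcal N_n$, the ratios $dP/d\hat P_n$ and $\gamma/\hat\gamma$ tend to one uniformly. Apply Cauchy–Schwarz in Proposition 3.3, with $u=\delta_\pi/\varepsilon_\pi$. Uniformly over $P\in\mathcal N_n$ and over weights,

$$\sqrt n\,|E_P\hat\varphi_\theta-\psi(P)|\le o(1)+(1+o(1))\,\hat b(\theta).\tag{4}$$

A variance is a minimum of second moments, so also $\operatorname{Var}_P\hat\varphi_\theta=(1+o(1))\hat\sigma^2(\theta)$. By (1), $\hat\sigma(\theta)$ is bounded away from zero.

Since $|\hat\varphi_{\hat\theta}|\lesssim\log n$, the Berry–Esseen theorem gives a normal approximation with uniform error $O(n^{-1/2}\log n)$. Each tail probability at radius $L$ is therefore at most

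$$\Phi\big(-\{L-\hat b(\hat\theta)\}/\hat\sigma(\hat\theta)\big)+o(1)\le\alpha+o(1).$$

The same argument applies with $J_n(\hat\theta)$ in place of $L$. ∎

### A.2 Lower Bounds

Both lower bounds perturb $\pi$ and the law of $(D,Y)$ given $X$ with a common random sign on small cells, a device used by Robins et al. (2009). Each perturbed law satisfies MCCAR, but their average does not. We choose that departure to cancel part of the score of an ordinary local alternative.

Let $P$ be a base law, possibly depending on $n$, with $\pi,\lambda$ bounded away from 0 and 1. Nuisances and expectations in this construction refer to $P$. Take a constant $\kappa$ and uniformly bounded functions $u(x)$, $v_\lambda(x,y)$, $v_F(x,y)$ with $E[v_F\mid X]=0$. Define

$$v_\gamma=E[\lambda v_F+v_\lambda\mid X],\qquad v_\nu=E[(\lambda v_F+v_\lambda)(Y-\nu)\mid X]/\gamma,\tag{5}$$

$$\zeta^2=\kappa^2\sigma^2_{\rm MAR}+E\Big[\frac{u^2v_F^2}{\pi(1-\pi)}\Big],\qquad\Delta=\kappa\sigma^2_{\rm MAR}-E\Big[\frac{uv_\lambda(Y-\nu)}\eta\Big],\tag{6}$$

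and

$$g_0=\kappa(\nu-\psi),\qquad g_2=v_F+\frac{v_\lambda(D-\lambda)}{\lambda(1-\lambda)},$$

$$g_1=\kappa(Y-\nu)\Big\{\frac\lambda\gamma+\frac{D-\lambda}\eta\Big\}-\frac{uv_\lambda(D-\lambda)}{\pi\lambda(1-\lambda)}.$$

Both $g_1$ and $g_2$ have mean zero given $X$. Also $E[Dg_2\mid X]=v_\gamma$ and $E[D(Y-\nu)g_2\mid X]=\gamma v_\nu$.

Partition the covariate space into $M\ge n^{1+\delta}$ cells of equal probability, for a fixed $\delta>0$. Take a cutoff $\chi(x)\in[0,1]$, and let $\xi(x)=\pm\chi(x)$ with an independent fair sign on each cell. Take $t_1,t_2\to0$ with $t_1t_2=n^{-1/2}$. For $\iota=\pm1$ and large $n$, define the MCCAR law $P_{\iota,\xi}$ as follows:

- the law of $X$ is multiplied by $1+\iota g_0/\sqrt n$;
- $\pi$ is replaced by $\pi+t_1\xi u$;
- the law of $(D,Y)$ given $X$ is multiplied by $1+\iota g_1/\sqrt n+\iota t_2\xi g_2$.

**Lemma A.1.** *Let $C_0=\|u\|_\infty\|g_2\|_\infty/\inf\pi(1-\pi)$. Suppose that*

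$$t_2^2\|v_\nu v_\gamma\|_\infty=o(n^{-1/2}),\qquad\liminf\Delta>\ell,\qquad\limsup(\zeta+C_0\|1-\chi^2\|)<z.$$

*If $\mathcal P_n$ contains every $P_{\iota,\xi}$ for large $n$, then $\ell$ is not a valid radius for any estimator. If also $M/n^2\to\infty$, then every lower confidence bound $l_n$ with uniform asymptotic error at most $\alpha$ satisfies $\limsup P^n\{l_n\ge\psi(P)-\ell/\sqrt n\}<1/2$.*

*Proof.* **The target.** The change in $\nu$ is exactly

$$\iota\,\frac{E[D(Y-\nu)g_1\mid X]/\sqrt n+t_2\xi\gamma v_\nu}{\gamma+\iota E[Dg_1\mid X]/\sqrt n+\iota t_2\xi v_\gamma}.\tag{7}$$

Its average over the sign is $\iota E[D(Y-\nu)g_1\mid X]/(\gamma\sqrt n)+o(n^{-1/2})+O(t_2^2|v_\nu v_\gamma|)$. The three summands in the last expression for $\varphi_{\rm MAR}$ are uncorrelated, so

$$\sigma^2_{\rm MAR}=\operatorname{Var}\nu+E\Big[(Y-\nu)^2\Big\{\frac{\lambda^2}{\gamma^2}+\frac{\lambda(1-\lambda)}{\gamma\eta}\Big\}\Big].$$

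It follows that $E[\nu g_0]+E[D(Y-\nu)g_1/\gamma]=\Delta$. The target $\psi(P_{\iota,\xi})$ is a sum of $M$ independent terms of size $O(1/M)$, so its variance is $o(1/n)$. Hence, in probability over the signs,

$$\sqrt n\{\psi(P_{\iota,\xi})-\psi(P)\}=\iota\Delta+o_P(1).\tag{8}$$

**One observation.** Write $g^o=Rg+(1-R)E[g\mid X,Y]$. Given $X$, the observed-data density of $P_{\iota,\xi}$ relative to $P$ is

$$\Big\{1+t_1\xi u\frac{R-\pi}{\pi(1-\pi)}\Big\}\Big\{1+\frac{\iota g_1^o}{\sqrt n}+\iota t_2\xi g_2^o\Big\}.\tag{9}$$

The sign average $\bar P_\iota$ of $P_{\iota,\xi}$ therefore has density $1+\iota h/\sqrt n+O(1/n)$, where

$$h=g_0+g_1^o+\chi^2u\frac{R-\pi}{\pi(1-\pi)}\,g_2^o.$$

When $\chi=1$, the terms in $v_\lambda$ cancel because $(R-\pi)R=(1-\pi)R$. What remains is

$$\kappa(\varphi_{\rm MAR}-\psi)+uv_F\frac{R-\pi}{\pi(1-\pi)},$$

whose norm is $\zeta$ by the orthogonality used in (1). In general, $\|h\|\le\zeta+C_0\|1-\chi^2\|$.

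It suffices to argue along subsequences on which $\|h\|\to\zeta'<z$. Since $h$ is bounded and centered, under $P^n$ we have

$$\log\frac{d\bar P_\iota^n}{dP^n}=\iota\sqrt n\,\mathbb P_nh-\zeta'^2/2+o_P(1),\qquad\sqrt n\,\mathbb P_nh\rightsquigarrow N(0,\zeta'^2).$$

Apply the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15). A possibly randomized test of asymptotic level $\alpha$ under $\bar P_{-1}^n$ has asymptotic power at most

$$\Phi(2\zeta'-z)<1-\alpha\ \text{ under }\bar P_1^n,\qquad\Phi(\zeta'-z)<1/2\ \text{ under }P^n.\tag{10}$$

**The full sample.** Let $\Pi_\iota$ be the sign average of $P_{\iota,\xi}^n$. The covariates have the same law under $\Pi_\iota$ and $\bar P_\iota^n$. Given the covariates, cells are independent under both, and the two laws agree on cells with one observation.

Call a cell *crowded* if it has at least two observations. The expected number of crowded cells is $O(n^2/M)$. If $M/n^2\to\infty$, then $\Pi_\iota$ and $\bar P_\iota^n$ are within $o(1)$ in total variation.

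In general there are $o_P(n)$ crowded cells. Fix an integer $N>1/\delta$. The probability that some cell has more than $N$ observations is at most $M(2n/M)^{N+1}\to0$.

On a cell with at most $N$ observations, expand the product of the factors (9) and average over the sign. Terms containing $g_1^o$, or containing both $t_1$ and $t_2$, are $O(n^{-1/2})$. Terms containing only $t_1$ do not involve $\iota$. Terms containing only $t_2$ survive only in even degree, so they do not involve $\iota$ either. The conditional densities for $\iota=\pm1$ are thus $1+o(1)$ and differ by $O(n^{-1/2})$. Their squared Hellinger distance is $O(1/n)$, and its sum over crowded cells is $o_P(1)$.

Now redraw $(R,RD,Y)$ in every crowded cell from its conditional law under $\Pi_{-1}$. This randomization does not depend on $\iota$. It maps $\bar P_{-1}^n$ to $\Pi_{-1}$, and maps $\bar P_1^n$ to within $o(1)$ of $\Pi_1$ in total variation. So the first bound in (10) also holds for testing $\Pi_{-1}$ against $\Pi_1$.

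**Conclusion.** Suppose $\ell$ were valid for $T_n$. By (8), the test $1\{T_n>\psi(P)\}$ would have asymptotic level $\alpha$ under $\Pi_{-1}$ and asymptotic power at least $1-\alpha$ under $\Pi_1$. This is a contradiction.

Likewise, $1\{l_n\ge\psi(P)-\ell/\sqrt n\}$ has asymptotic level $\alpha$ under $\Pi_{-1}$. When $M/n^2\to\infty$, the second bound in (10) applies to it. ∎

#### Proof of Theorem 3.2

Let $0<\ell<z\sigma_{\rm CC}$. Take $P=P_0$ and

$$u=1,\qquad v_F=\kappa\pi(1-\pi)k,\qquad v_\lambda=-\lambda v_F.$$

Then $v_\gamma=v_\nu=0$. By (1) and (6), $\zeta=\kappa\sigma_{\rm CC}$ and $\Delta=\kappa\sigma^2_{\rm CC}$ for $\kappa>0$. Choose $\kappa$ with $\Delta>\ell$ and $\zeta<z$.

Use $M\asymp n^{1+\delta}$ congruent cubes, where $(1+\delta)(s_1+s_2)<p/2$. On each cube, let $\chi$ be a rescaled copy of one smooth $[0,1]$-valued function with compact support in $(0,1)^p$. Choose that function equal to one on enough of the cube that $\zeta+C_0\|1-\chi^2\|<z$. Put

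$$t_i=c_nM^{-s_i/p}\quad(i=1,2),\qquad c_n^2=M^{(s_1+s_2)/p}/\sqrt n\to0.$$

We have $\|\xi\|_{C^s}\lesssim M^{s/p}$, and $g_0,g_1,g_2$ are fixed smooth functions of $x$ for each value of $(D,Y)$. So the changes in $\pi$ and $\mu$ tend to zero in $C^{s_1}$ and $C^{s_2}$ respectively. Since $v_\gamma=v_\nu=0$, the changes in $\gamma$, $\nu$ and the covariate density do not involve $\xi$; see (7). They are $O(n^{-1/2})$ in $C^{s_0}$.

Every $P_{\iota,\xi}$ therefore lies in $\mathcal S_\epsilon$ for large $n$, and Lemma A.1 applies. ∎

#### Proof of Theorem 3.5(b) and (c)

We first find the least favorable perturbation at $P_0$. The lower bound on $\operatorname{Var}(Y\mid X)$ gives

$$E[f_\lambda^2\mid X]=\{a+wE[Y-\nu\mid X]/\eta\}^2+w^2\operatorname{Var}(Y\mid X)/\eta^2\gtrsim w^2+a^2.\tag{11}$$

**Lemma A.2.** *For $0<\ell<L$ there are $\kappa$ and bounded $u,v_\lambda,v_F$, with $E[v_F\mid X]=0$, such that the quantities in (5) and (6) satisfy $\|u\|<1$, $\zeta<z$ and $\Delta>\ell$. For each $j\in\mathcal J$, either $v_j=0$ or $\|v_j\|<B_j$. If $B_\lambda=0$, all the $v_j$ can be taken to be zero.*

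*Proof.* If $B_\lambda=0$, then $L=z\sigma_{\rm MAR}$. Take $u=v_j=0$ and $\kappa$ slightly below $z/\sigma_{\rm MAR}$. From now on let $B_\lambda>0$, and fix $\ell<\ell'<L$.

**Choosing $u$.** Let $\mathcal H$ be the Hilbert space of square-integrable triples $(w,a,q)$ with $E[q\mid X]=0$. Let $\mathcal I$ be the convex set of pairs $(\omega,\beta)$ such that:

- $\omega(x)$ is bounded above and away from zero, and $E\omega=1$;
- $\beta_j\in\{0\}\cup[0,B_j^2)$ for each $j\in\mathcal J$.

Define

$$J(\theta;\omega,\beta)=z\sigma(\theta)+\sum_j(\beta_jE[\omega f_j^2])^{1/2}.$$

This function is continuous and convex in $\theta\in\mathcal H$. It is concave in $(\omega,\beta)$, because the geometric mean is concave.

We claim that $\sup_{\mathcal I}J(\theta;\cdot)\ge L$ for every $\theta\in\mathcal H$. Approximating $u^2$ by normalized versions of $\min(u^2,N)+1/N$ shows that the supremum is $z\sigma(\theta)+b(\theta)$. If this is finite, then $w$ and $a$ are bounded by (11). Clip $q$ at $\pm N$ and recenter it given $X$. The result is a bounded weight, $E[q^2\mid X]$ does not increase, and $\sigma$ converges as $N\to\infty$. This proves the claim.

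The closed convex sets $\{\theta:J(\theta;i)\le\ell'\}$, $i\in\mathcal I$, therefore have empty intersection. Any of them with $\omega=1$ and $\beta_\lambda>0$ is bounded, by (11) and (1), and hence weakly compact. So finitely many of them, indexed by $i_1,\dots,i_N$, already have empty intersection.

In $\mathbb R^N$, separate the convex set $\{y:\text{ for some }\theta,\ y_r\ge J(\theta;i_r)\text{ for all }r\}$ from $(-\infty,\ell')^N$. This gives a probability vector $(p_r)$ with $\sum_rp_rJ(\theta;i_r)\ge\ell'$ for all $\theta$. Put $(\omega,\beta)=\sum_rp_ri_r$ and $u=\sqrt\omega$. By concavity,

$$z\sigma(\theta)+\sum_j\sqrt{\beta_j}\,\|uf_j(\theta)\|\ge\ell'\qquad\text{for all }\theta\in\mathcal H.\tag{12}$$

**Choosing the $v_j$.** By (1), $\sigma(\theta)$ is the Hilbert norm of the pair $(\sigma_{\rm MAR},\sqrt{\pi(1-\pi)}(k-k_\theta))$. Thus (12) says that a seminorm on a product of Hilbert spaces is at least $\ell'$ on an affine subspace. By the Hahn–Banach theorem, some linear functional dominated by the seminorm equals $\ell'$ on that subspace. Its Riesz representation reads

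$$\kappa\sigma^2_{\rm MAR}+E[\pi(1-\pi)\tilde k(k-k_\theta)]-\sum_jE[uv_jf_j(\theta)]=\ell'\qquad\text{for all }\theta\in\mathcal H.\tag{13}$$

Here $v_\nu,v_\gamma$ are functions of $X$. The functions $\tilde k,v_\lambda,v_F$ depend on $(X,Y)$, and $\tilde k,v_F$ have mean zero given $X$. Domination gives

$$\kappa^2\sigma^2_{\rm MAR}+E[\pi(1-\pi)\tilde k^2]\le z^2,\qquad\|v_j\|\le\sqrt{\beta_j}.$$

Varying $q$ in (13) yields $\pi(1-\pi)\tilde k=uv_F$, so $\zeta\le z$. Varying $a$ and $w$, and dividing by $u>0$, then yields the two equations in (5). Setting $\theta=(1,0,0)$ yields $\Delta=\ell'$.

**Making them bounded.** Conditionally on $X$, project $v_F$ onto the span of $\lambda-\gamma$ and $\lambda(Y-\nu)$, and project $v_\lambda$ onto the span of $1$ and $Y$. Pseudoinverses of the conditional Gram matrices give finite measurable coefficients. The projections preserve $E[v_F\mid X]=0$ and leave $v_\gamma$, $v_\nu$ and $\Delta$ unchanged. They do not increase $\zeta$, $\|v_F\|$ or $\|v_\lambda\|$.

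Next multiply all four $v_j$ by the indicator of the set of $x$ on which these coefficients are at most $N$ in absolute value. The $v_j$ become bounded, (5) still holds, and neither $\zeta$ nor any $\|v_j\|$ increases. For large $N$ we still have $\Delta>\ell$. Finally, multiply $\kappa$ and $u$ by a constant slightly below one. ∎

**Moving to the pilot.** Take the functions of Lemma A.2 and use $\hat P_n$ as the base law. Recenter $v_F$ under $\hat F$. Then add a function $c_1(x)+c_2(x)y$ to $v_\lambda$ so that (5), computed under $\hat P_n$, returns the original $v_\gamma$ and $v_\nu$.

This $2\times2$ linear system has determinant $\operatorname{Var}_{\hat P_n}(Y\mid X)$, so $c_1,c_2\to0$ uniformly. If $B_\lambda=0$, all the $v_j$ vanish and no adjustment occurs. The strict inequalities of Lemma A.2 therefore hold in the limit, and $v_j=0$ still holds whenever $B_j=0$.

**Membership in $\mathcal N_n$.** Take $\chi=1$, $M=n^3$, $t_1=\varepsilon_\pi$ and $t_2=(\sqrt n\,\varepsilon_\pi)^{-1}$. Cells of equal probability exist because $X$ has no atoms.

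The density ratio of $P_{\iota,\xi}$ to $\hat P_n$ is $1+O(t_1+t_2)=1+o(r_n)$. Since $\|u\|<1$, we have $\|\delta_\pi\|\le\varepsilon_\pi$ for large $n$.

For $j\in\mathcal J$, use (7) together with $E[Dg_2\mid X]=v_\gamma$, $E[g_2\mid X,Y]=v_F$ and $E[(D-\lambda)g_2\mid X,Y]=v_\lambda$. These give, uniformly,

$$\delta_j=(1+o(1))\,\iota t_2\xi v_j+O(n^{-1/2}).$$

Therefore $\|\delta_j\|/\varepsilon_j\le(1+o(1))\|v_j\|/B_{j,n}+o(1)$, which is below one for large $n$. So every $P_{\iota,\xi}$ lies in $\mathcal N_n$.

If $v_\nu$ and $v_\gamma$ are both nonzero, then $B_\nu,B_\gamma>0$, and so $t_2^2=O(\varepsilon_\nu\varepsilon_\gamma)=o(n^{-1/2})$. All hypotheses of Lemma A.1 hold, and its two conclusions are (b) and (c). ∎

### A.3 Comparisons

#### Proof of Corollary 3.6

Attainment follows from (4) and the normal approximation after it. Use $\theta=(1,0,0)$ when $B_\lambda=0$, and $\theta=0$ in the second row. When $B_\nu=B_F=0$, use $\theta=(0,0,\hat k)$, which also gives $\hat\varphi_{\rm MAR}$.

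Conversely, let $T_n$ be uniformly normal with variance $V$. Theorem 3.5(b) gives $z\sqrt V\ge L\ge z\sigma_{\rm MAR}$ for every $z>0$, which settles the first row.

Choose weights $\theta_z$ with $z\sigma(\theta_z)+b(\theta_z)\le z\sqrt V+z^2$, and let $z\downarrow0$. Then $b(\theta_z)\to0$ and $\limsup\sigma(\theta_z)\le\sqrt V$. Taking $u=1$ in (3) shows that $\|f_j\|\to0$ whenever $B_j>0$.

Let $B_\lambda>0$. Then $\|w\|,\|a\|\to0$ by (11). If $B_\nu>0$, we also have $\|1-w\|\to0$, which is impossible. If $B_F>0$, we have $\|q\|\to0$, so $\sigma(\theta_z)\to\sigma_{\rm CC}$ and $V\ge\sigma^2_{\rm CC}$. ∎

#### Proof of Corollary 3.7

Write $B=B_\lambda$. Finiteness of $b(\theta)$ forces $q=0$. Assumption 3.4 and (1) give $\sigma_{\rm MAR}<\sigma_{\rm CC}$.

**The complete-case estimator.** Its smallest valid radius is $z\sigma_{\rm CC}$. For $t\ge1$ we have $L(B)\le L(tB)\le tL(B)$, so $L$ is nondecreasing and continuous on $(0,\infty)$. The weight $(1,0,0)$ gives $L(B)\le z\sigma_{\rm MAR}+O(B)$.

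On the other hand, $b(\theta)\gtrsim B(\|w\|+\|a\|)$ by (11), while $\sigma_{\rm CC}-\sigma(\theta)\lesssim\|w\|+\|a\|$. So $L(B)=z\sigma_{\rm CC}$ for all large $B$. This gives the threshold $B^*\in(0,\infty)$.

**The MAR estimator.** It is minimax when $B=0$. Let $B>0$. Then $L>z\sigma_{\rm MAR}$, because $b(\theta)\to0$ forces $\sigma(\theta)\to\sigma_{\rm CC}$.

Let $\bar b$ be the limit superior of $\sqrt n$ times the largest absolute bias of the MAR estimator over $\mathcal N_n$. For a constant $w\in[0,1]$, the weight $(w,0,0)$ gives a convex combination of the two estimators. The complete-case bias is uniformly $o(n^{-1/2})$. By the uniform normal approximation, the combination has smallest valid radius

$$z\{\sigma^2_{\rm MAR}+(1-w)^2(\sigma^2_{\rm CC}-\sigma^2_{\rm MAR})\}^{1/2}+w\bar b.$$

At $w=1$ this is at least $L$, so $\bar b>0$. If $\bar b=\infty$, the MAR estimator has no finite radius. Otherwise the derivative at $w=1$ is $\bar b>0$, and a slightly smaller $w$ does strictly better.

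**The closed form.** If $B_\gamma=\infty$, then $a=0$ is forced. If $\lambda=\gamma$, then $k_\theta$ does not depend on $a$, and $E[f_\lambda^2\mid X]=a^2+w^2\rho^2$, so $a=0$ is optimal. In both cases,

$$b(\theta)=B\|w\rho\|_\infty,\qquad\sigma^2(\theta)=\sigma^2_{\rm MAR}+E[G(1-w)^2].$$

Subject to $\|w\rho\|_\infty\le c$, the variance is minimized pointwise by $w=\min(1,c/\rho)$. This gives the formula for $L$.

The objective is convex in $c$, because its first term is a monotone norm of nonnegative convex functions of $c$. Its right derivative at zero is $B-zE[G/\rho]/\sigma_{\rm CC}$. So $c=0$ is optimal exactly when $B\ge zE[G/\rho]/\sigma_{\rm CC}$. ∎
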